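\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Val}{\mathtt{Val}}
\newcommand{\poly}{\operatorname{poly}}

\title{The Complexity of State-Blind Stochastic Games\\ with Vanishing Stage Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Novikov showed that, as the stage duration vanishes, the discounted value of a finite zero-sum state-blind stochastic game converges to the solution of a partial differential equation on the simplex of beliefs. We ask how hard it is to compute this limit. The discount rate is a fixed rational number in $(0,1]$, and the input is a rational game of size $N$ with payoffs in $[-1,1]$.

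Although the equation has one variable for each state, any fixed accuracy can be reached in time $N^{O(\log N)}$. Under the Exponential Time Hypothesis, for a small enough fixed accuracy, the exponent cannot be lowered to $(\log N)^{1-\alpha}$ for any $\alpha>0$. The problem is PSPACE-complete at inverse polynomial accuracy and EXPTIME-complete at inverse exponential accuracy. For one fixed game, it is undecidable whether the limit is nonnegative at a given initial belief. All four lower bounds hold for games in which the state changes at most once.
\end{abstract}

\tableofcontents

\bigskip
\noindent\textbf{Notation:}
\begin{itemize}
\item $\Delta(C)$ denotes the probability distributions on a finite set $C$;
\item Beliefs are row vectors, and payoffs are column vectors indexed by the states;
\item $\|\cdot\|_1$ is the $\ell^1$ norm, and $\|\cdot\|_\infty$ is the supremum norm;
\item $\Val$ is the value of a matrix game in mixed actions, where the row player maximizes;
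\item $\poly(\cdot)$ is a quantity bounded by a polynomial in its arguments.
\end{itemize}

\section{Introduction}

\textbf{Stochastic games with stage duration} go back to \cite{Ney13}. The players act once every $h$ units of time, and both the stage payoff and the probability of leaving the current state are multiplied by $h$. If the state is observed, then the discounted value tends, as $h\to0$, to the solution of a finite system of equations \cite{Ney13,SV16}. This solution is the fixed point of a contraction, so for a fixed discount rate it is easy to compute.

In a \textbf{state-blind stochastic game}, the players see each other's actions, but they see neither the state nor the payoffs. The article \cite{Nov25} proves that the $\lambda$-discounted value still has a limit $v$ as $h\to0$. It identifies $v$ as the viscosity solution of
\begin{equation}\label{pde}
\lambda v(p)=\Val_{I\times J}\big[\lambda\,p\,g(i,j)+\langle p\,q(i,j),\nabla v(p)\rangle\big],
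\end{equation}
where $p$ is the belief about the state, $g$ is the payoff, and $q$ is the kernel. The same limit arises in the model of \cite{Sor18}. The later articles \cite{Nov24,Nov26} deal with patient players.

\textbf{The complexity of the limit value} is the subject of this article. A passage to continuous time is usually meant to simplify a model. However, \eqref{pde} has one variable for each state, so solving it on a grid takes exponential time even at a fixed accuracy. Is this cost necessary? And is the limit easier or harder to compute than the value for a fixed $h$?

The table below gives the answers for a fixed discount rate. Here $N$ is the size of the input and $\eps$ is the additive accuracy. The first two rows are elementary upper bounds, see Remark~\ref{easy}. The last row is the content of this article.

\begin{center}\small
\begin{tabular}{llll}
\toprule
 & $\eps$ fixed & $\eps=1/\poly(N)$ & $\eps=2^{-\poly(N)}$\\
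\midrule
State observed, $h\to0$ & polynomial time & polynomial time & polynomial time\\
State-blind, $h$ fixed & polynomial time & time $N^{O(\log N)}$ & in PSPACE\\
State-blind, $h\to0$ & time $N^{O(\log N)}$ & PSPACE-complete & EXPTIME-complete\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Theorem~\ref{upper}} gives the upper bounds. In particular, the exponential cost of the grid can be avoided. The reason is that, at a fixed accuracy, a stage duration of order $1/\log(2|I||J|)$ is short enough, however many states there are.

\textbf{Theorem~\ref{lower}} gives the lower bounds. Under the Exponential Time Hypothesis, the exponent $\log N$ is optimal up to a factor $(\log N)^{o(1)}$ when the accuracy is a small enough constant. The two completeness results are unconditional. The theorem also shows that exact comparison of $v(p)$ with $0$ is undecidable for one fixed game. In all these constructions the state changes at most once. The players do not know when this change occurs, so the belief keeps a record of their actions over arbitrarily many stages.

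\textbf{Earlier work} on complexity concerns other models. In discrete time, blind Markov decision processes are NP-complete for a finite horizon \cite{PT87}, and their infinite-horizon threshold problems are undecidable \cite{MHC03}. For ergodic blind games, the uniform value can be approximated, while the exact problem is undecidable \cite{CLSZ24}. These lower bounds use one transition of the state for each letter of a word. That mechanism disappears as $h\to0$, since almost no stage then produces a transition. In continuous time, \cite{MSS20} studies decidability when the state is observed, and \cite{Kaw10} proves PSPACE-completeness for ordinary differential equations with a general polynomial-time Lipschitz right-hand side. We know of no earlier result on the complexity of \eqref{pde}. The techniques that we borrow are credited where they are used.

\section{Organization of the paper}

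In \S\ref{model}, we recall the model and define the computational problem. Theorem~\ref{upper} is stated in \S\ref{st1} and proved in \S\ref{pr1}.

In \S\ref{motion}, we introduce the games used for the lower bounds. Theorem~\ref{lower} is stated in \S\ref{st2} and proved in \S\S\ref{pr21}--\ref{pr24}. Some comments are collected in \S\ref{final}.

\section{Computing the limit value}

\subsection{State-blind stochastic games with stage duration}\label{model}

Throughout the article, $\lambda\in(0,1]$ is a fixed rational number. The constants in complexity bounds may depend on it.

A \emph{state-blind stochastic game} is a tuple $\Gamma=(\Omega,I,J,g,q)$, where $\Omega$ is a finite set of states and $I,J$ are finite sets of actions. Put $A=I\times J$. For each $a\in A$, the payoff $g(a)$ belongs to $[-1,1]^\Omega$, and the kernel $q(a)$ is such that $P(a):=Id+q(a)$ is a row-stochastic matrix.

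Fix $h\in(0,1)$ and $p\in\Delta(\Omega)$. In the game $\Gamma_h$ with \emph{stage duration} $h$, the players simultaneously choose the two components of $a_n=(i_n,j_n)$ at each stage $n\ge1$. They know $a_1,\dots,a_{n-1}$ and may randomize. The beliefs and the weights of the stages are
\[
p_1=p,\qquad p_{n+1}=p_n\big(Id+hq(a_n)\big),\qquad w_n=\lambda h(1-\lambda h)^{n-1}.
\]
Player 1 maximizes the expectation of $\sum_n w_n\,p_n g(a_n)$, and player 2 minimizes it. It is standard that both players have optimal strategies, and that the value $v_h$ is the fixed point of the Shapley operator
\[
(\Psi_h f)(p)=\Val_{I\times J}\big[\lambda h\,p\,g(a)+(1-\lambda h)f\big(p(Id+hq(a))\big)\big].
\]
This operator is a $(1-\lambda h)$-contraction, so
\begin{equation}\label{trunc}
\|\Psi_h^K0-v_h\|_\infty\le(1-\lambda h)^K .
\end{equation}
Stochastic matrices do not increase $\|\cdot\|_1$, so each function $\Psi_h^K0$ is $1$-Lipschitz for this norm.

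By \cite[Corollaries 1 and 2]{Nov25}, $v_h$ converges uniformly as $h\to0$. We call its limit $v$ the \emph{limit value}. The proofs below use this convergence and do not use \eqref{pde}.

In computational statements, $g$, $q$ and $p$ are rational and are given as full tables in binary. We denote the length of the input by $N$. An accuracy is a number $\eps$ such that $1/\eps$ is an integer greater than $1$.

\begin{definition}
In the \emph{gap problem}, we are given $\Gamma$, $p$, a rational number $\theta$, and an accuracy $\eps$. We are promised that either $v(p)\ge\theta$ or $v(p)\le\theta-\eps$, and we must decide which case holds.
\end{definition}

\subsection{Theorem~\ref{upper}: any fixed accuracy can be reached in quasi-polynomial time}\label{st1}

\begin{theorem}\label{upper}
A rational number within $\eps$ of $v(p)$ can be computed deterministically:
\begin{enumerate}
\item in time $|A|^{O(\eps^{-2}\log(1/\eps)\log(2|A|))}\poly(N,1/\eps)$ and space $\poly(N,1/\eps)$;
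\item in time $2^{\poly(N,\log(1/\eps))}$.
\end{enumerate}
In particular, time $N^{O(\log N)}$ is enough when $\eps$ is fixed.
\end{theorem}

\begin{remark}[The first two rows of the table]\label{easy}
If the state is observed, then the limit value solves
\[
v(\omega)=\frac1{1+\lambda}\Val_{I\times J}\big[\lambda g(a)(\omega)+(P(a)v)(\omega)\big],
\]
see \cite[Theorem 1]{Ney13}. Iterating this contraction with rounding takes time $\poly(N,\log(1/\eps))$. If the game is state-blind and $h$ is a fixed rational number, then by \eqref{trunc} it is enough to consider $O(\log(1/\eps))$ stages. Backward induction, as in \S\ref{alg}, then takes time $N^{O(\log(1/\eps))}$ and space $\poly(N,\log(1/\eps))$.
\end{remark}

\subsection{The proof of Theorem~\ref{upper}}\label{pr1}

\subsubsection{Preliminaries: an estimate that does not involve the number of states}

\begin{proposition}\label{est}
Put $L=\ln(2|A|)$. For every $h\in(0,1)$ we have
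\[
\|v_h-v\|_\infty\le30\,\lambda^{-2}\sqrt{hL}.
\]
\end{proposition}

The order $\sqrt h$ is classical for monotone schemes \cite{CL84}. What we need is the form of the constant. Its logarithm has the same source as in the sampling of mixed actions \cite{Alt94,LMM03}. We measure the difference of two beliefs only against the vectors $P(b_1)\cdots P(b_s)g(b_0)$, and there are few of these when $s$ is small. To reduce to small $s$, we read $Id+hq=(1-h)Id+hP$ as a hidden coin toss, as is done in \cite{Nov26}.

\begin{proof}
Fix $p$ and an integer $m\ge1$, and put $h'=h/m$. Group the stages of $\Gamma_{h'}$ into blocks of length $m$, and index them by pairs $(n,l)$ with $1\le l\le m$.

\emph{Step 1: a coupling.} Let $\sigma$ be optimal for player 1 in $\Gamma_h$, and let $\tau$ be optimal for player 2 in $\Gamma_{h'}$. We generate a play $(a_n)$ of $\Gamma_h$ together with a play $(a_{n,l})$ of $\Gamma_{h'}$. Let $\mathcal F_n$ be generated by all the draws made before step $n$. At step $n$, put $x_n=\sigma(a_1,\dots,a_{n-1})$ and proceed as follows.
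\begin{itemize}
\item Play block $n$ of $\Gamma_{h'}$. Player 1 draws each action afresh from $x_n$, and player 2 follows $\tau$.
\item Draw $i_n$ from $x_n$ and $l$ uniformly from $\{1,\dots,m\}$, independently of each other and of the block. Put $j_n=j_{n,l}$.
\end{itemize}
Let $y_n$ be the law of $j_n$ given $\mathcal F_n$, and let $\mu_n\in\Delta(A)$ be the empirical distribution of $a_{n,1},\dots,a_{n,m}$. Then
\begin{equation}\label{mean}
\text{given $\mathcal F_n$, both the law of $a_n$ and the expectation of $\mu_n$ equal $x_n\otimes y_n$.}
\end{equation}
Since $x_n$ depends only on $a_1,\dots,a_{n-1}$, the law of $a_n$ given these actions is also a product with first factor $x_n$. So $(a_n)$ has the law induced by $\sigma$ and some strategy of player 2, and its expected payoff is at least $v_h(p)$. In the same way, $(a_{n,l})$ has the law induced by $\tau$ and some strategy of player 1, and its expected payoff is at most $v_{h'}(p)$.

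Let $p'_{n,l}$ and $w'_{n,l}$ be the beliefs and the weights in $\Gamma_{h'}$, and put $p'_n=p'_{n,1}$. Since $\|zq(a)\|_1\le2\|z\|_1$ for every row vector $z$, we have $\|p'_{n,l}-p'_n\|_1\le2h$. Bernoulli's inequality gives $w'_{n,l}\ge(1-\lambda h)w_n/m$. Both families of weights sum to $1$, so
\[
\sum_{n,l}|w'_{n,l}-w_n/m|\le2h.
\]
Extend $g,q,P$ linearly to $\Delta(A)$. The payoff in $\Gamma_{h'}$ is then within $4h$ of $\sum_n w_np'_ng(\mu_n)$. The belief $p'_n$ is $\mathcal F_n$-measurable, so \eqref{mean} yields
\begin{equation}\label{diff}
v_h(p)-v_{h'}(p)\le4h+\sum_n w_n\,E\big|d_n\,g(a_n)\big|,\qquad\text{where } d_n:=p_n-p'_n .
\end{equation}

\emph{Step 2: the difference of the beliefs.} Summing the increments of the belief over block $n$, we obtain
\begin{equation}\label{block}
p'_{n+1}=p'_n\big(Id+hq(\mu_n)\big)-r_n,\qquad\|r_n\|_1\le4h^2 .
\end{equation}
Hence $d_{n+1}=d_n(Id+hq(a_n))+\xi_n+r_n$, where $\xi_n=h\,p'_n(P(a_n)-P(\mu_n))$. We have $\|\xi_n\|_1\le2h$, and $E[\xi_n\mid\mathcal F_n]=0$ by \eqref{mean}. Put $M_n=\sum_{k<n}\xi_k$. Then
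\[
d_{n+1}-M_{n+1}=(d_n-M_n)\big(Id+hq(a_n)\big)+hM_nq(a_n)+r_n .
\]
Since $d_1=M_1=0$, it follows that
\begin{equation}\label{duh}
d_n=M_n+\sum_{k<n}\big(hM_kq(a_k)+r_k\big)U_{k,n},\qquad
U_{k,n}:=\prod_{l=k+1}^{n-1}\big((1-h)Id+hP(a_l)\big).
\end{equation}

\emph{Step 3: short words.} For an integer $s\ge0$ and a row vector $z$, put
\[
\|z\|_{(s)}=\max_{b_0,\dots,b_s\in A}\big|z\,P(b_1)\cdots P(b_s)\,g(b_0)\big| .
\]
We use the following standard consequence of Hoeffding's lemma. If $Y_1,\dots,Y_r$ are the terminal values of martingales that start at $0$ and have $k$ increments bounded by $c$, then $E\max_i|Y_i|\le c\sqrt{2k\ln(2r)}$.

Fix $n$, and put $t=(n-1)h$. The definition of $\|\cdot\|_{(s)}$ involves $|A|^{s+1}$ deterministic vectors in $[-1,1]^\Omega$. Hence, for $k\le n$,
\begin{equation}\label{maxi}
E\|M_k\|_{(s)}\le\sqrt{8htL}\,\sqrt{s+1}.
\end{equation}

Expand the product $U_{k,n}$. It is a convex combination of products of matrices $P(a_l)$. The total weight $\pi_s$ of the products of length $s$ is given by the binomial law with parameters $n-k-1$ and $h$. This law does not depend on the play, and its mean is at most $t$. Since $q=P-Id$, on every play we have
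\[
\big|M_k\,q(a_k)\,U_{k,n}\,g(a_n)\big|\le\sum_s\pi_s\big(\|M_k\|_{(s+1)}+\|M_k\|_{(s)}\big).
\]
By \eqref{maxi} and Jensen's inequality, the expectation of the right-hand side is at most $2\sqrt{8htL}\sqrt{t+2}$. Thus \eqref{duh} gives
\[
E|d_ng(a_n)|\le\sqrt{8htL}\,\big(1+2t\sqrt{t+2}\big)+4ht
\le\sqrt{8hL}\,\Big(\frac12+\frac52t+2t^2\Big)+4ht .
\]

Under the weights $w_n$, the mean of $t$ is at most $1/\lambda$ and the mean of $t^2$ is at most $2/\lambda^2$. By \eqref{diff},
\[
v_h(p)-v_{h'}(p)\le\lambda^{-2}\big(7\sqrt{8hL}+8h\big)\le30\,\lambda^{-2}\sqrt{hL},
\]
where we used $h<1$ and $L\ge\ln2$. Exchanging the players gives the same bound for $v_{h'}(p)-v_h(p)$. It remains to let $m\to\infty$.
\end{proof}

\subsubsection{The two algorithms}\label{alg}

\begin{proof}[Proof of Theorem~\ref{upper}]
Define $h$ and $K$ by
\[
1/h=\big\lceil(90\lambda^{-2}/\eps)^2\big\rceil\cdot\big\lceil\log_2(2|A|)\big\rceil,\qquad
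K=\big\lceil1/(\lambda h)\big\rceil\cdot\big\lceil\log_2(3/\eps)\big\rceil .
\]
Then $K=O(\eps^{-2}\log(1/\eps)\log(2|A|))$. By Proposition~\ref{est} and \eqref{trunc}, we have $\|\Psi_h^K0-v\|_\infty\le2\eps/3$. So it is enough to compute $(\Psi_h^K0)(p)$ within $\eps/3$.

1. Use backward induction on the tree of action sequences of length at most $K$. Compute the beliefs exactly; they have $\poly(N,K)$ bits. At each node, solve one matrix game by linear programming, and round its value to a multiple of $\eps/(3K)$. Since $\Val$ is nonexpansive, the total error is at most $\eps/3$. The time is $|A|^K\poly(N,K)$, and a depth-first traversal uses space $\poly(N,K)$.

2. Consider the beliefs whose coordinates are multiples of $1/R$, where $R=12K|\Omega|/\eps$. Every belief can be rounded to this grid with an $\ell^1$ error of at most $\eps/(6K)$. Iterate $\Psi_h$ on the grid together with the point $p$. At each iteration, round the next belief to the grid and the value to a multiple of $\eps/(6K)$. The exact iterates are $1$-Lipschitz, so each iteration adds an error of at most $\eps/(3K)$. The grid has at most $(R+1)^{|\Omega|}$ points, which gives the stated time.
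\end{proof}

\section{Games in which the state changes at most once}

\subsection{One-jump games and motion games}\label{motion}

\begin{definition}
A state-blind stochastic game is a \emph{one-jump game} if every possible transition between two distinct states leads to a state that cannot be left under any actions. The payoff in such a state may still depend on the actions.
\end{definition}

It is convenient to describe our one-jump games geometrically.

\begin{definition}
A \emph{motion game} consists of finite action sets $I,J$ and, for each $a\in A$, a velocity $u(a)\in\Q^d$ and an affine function $F(a,\cdot):\R^d\to\R$ with rational coefficients. It is played like $\Gamma_h$, from a starting point $z^0$. The positions are
\[
z_1=z^0,\qquad z_{n+1}=z_n+w_n\,u(a_n),
\]
and the total payoff is $\sum_n w_nF(a_n,z_n)$. We denote its value by $V_h(z^0)$.
\end{definition}

\begin{lemma}\label{embed}
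Fix a motion game and a finite set $Z^0\subset\Q^d$. Let $B\ge1$ be a rational upper bound for $|F(a,c)|$ and $|F(a,c+u(b))|$ over all $a,b\in A$ and $c\in Z^0$. One can construct in polynomial time a one-jump game whose states include $Z^0$, and such that
\[
v_h(p)=V_h(z^0)/B
\]
for every $h$ and every $p\in\Delta(Z^0)$ with barycenter $z^0$. In particular, $V(z^0):=\lim_{h\to0}V_h(z^0)$ exists and equals $Bv(p)$.
\end{lemma}

\begin{proof}
Put $\Omega=Z^0\cup(Z^0\times A)$. Under the action pair $a$, the state moves from $c$ to $(c,a)$ at rate $\lambda$. There are no other transitions. This defines a kernel because $\lambda\le1$. Put
\[
\zeta(c)=c,\qquad\zeta(c,b)=c+u(b),\qquad g(a)(\omega)=F(a,\zeta(\omega))/B .
\]
The jump occurs at stage $k$ with probability $\lambda h(1-\lambda h)^{k-1}=w_k$. Therefore the mean of $\zeta$ under $p_n$ is $z^0+\sum_{k<n}w_ku(a_k)=z_n$. Since $F(a,\cdot)$ is affine, we get $p_ng(a)=F(a,z_n)/B$.
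\end{proof}

From now on, we measure time by the weight already spent. Stage $n$ occupies the interval $[s_n,s_{n+1})$, where $s_n=\sum_{k<n}w_k$. These intervals partition $[0,1)$ and have length at most $h$. Put $a(s)=(i(s),j(s))=a_n$ on $[s_n,s_{n+1})$, and let $z(\cdot)$ solve $\dot z=u(a(s))$ with $z(0)=z^0$. Then $z(s_n)=z_n$, and the total payoff is
\begin{equation}\label{integral}
\int_0^1F(a(s),z(s))\,ds+O(h).
\end{equation}
Here and below, $O(h)$ is uniform over plays. It may depend on the game, since we let $h\to0$ with the game fixed.

We also need the following form of the usual chattering argument.

\begin{lemma}\label{track}
For every measurable $x:[0,1]\to\Delta(I)$ and every $h$, there is a sequence of actions $(i_n)$ such that the quantities
\[
e_i(s)=\int_0^s\big(\mathbf 1_{i(s')=i}-x_i(s')\big)\,ds'
\]
satisfy $|e_i(s)|\le|I|h$ for all $i\in I$ and $s\in[0,1]$.
\end{lemma}

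\begin{proof}
Since $\sum_ie_i=0$, at each stage we may choose $i_n$ with $e_{i_n}(s_n)\le0$. During the stage, $e_{i_n}$ grows by at most $h$ and no other $e_i$ grows. So all $e_i$ remain at most $h$. Their sum is zero, so they are also at least $-|I|h$.
\end{proof}

\subsection{Theorem~\ref{lower}: lower bounds at each level of accuracy}\label{st2}

The \emph{Exponential Time Hypothesis} (ETH) states that, for some $c>0$, satisfiability of 3-CNF formulas with $n$ variables cannot be decided in deterministic time $O(2^{cn})$. By \cite{IPZ01}, it also excludes time $2^{o(n)}$ when $n$ is the number of clauses.

\begin{theorem}\label{lower}
The following statements hold for one-jump games, and also for all state-blind stochastic games.
\begin{enumerate}
\item There is an absolute constant $\eps_0>0$ with the following property. Under ETH, there is no $\alpha\in(0,1)$ for which the gap problem with $\eps=\eps_0$ can be solved in deterministic time $N^{O((\log N)^{1-\alpha})}$.
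\item If $1/\eps$ is given in unary, then the gap problem is PSPACE-complete.
\item If $1/\eps$ is given in binary, then the gap problem is EXPTIME-complete.
\item There is a single rational game for which it is undecidable, given a rational belief $p$, whether $v(p)\ge0$.
\end{enumerate}
\end{theorem}

By the third statement and the time hierarchy theorem, no algorithm approximates $v(p)$ in time $\poly(N,\log(1/\eps))$. This conclusion needs no hypothesis, and it contrasts with the case of an observed state.

\subsection{The proof of Theorem~\ref{lower}(1)}\label{pr21}

We use the following form of the PCP theorem of \cite{Din07}, see also \cite[\S3]{DFS16}.

\begin{proposition}\label{pcp}
There are constants $\eta>0$ and $d_0$, and a polynomial-time map that takes a 3-CNF formula with $n$ clauses to a 3-CNF formula with $m\le n(\log n)^{O(1)}$ clauses, with the following properties. Each variable of the new formula occurs in at most $d_0$ clauses. If the old formula is satisfiable, then so is the new one. Otherwise, no assignment satisfies more than $(1-\eta)m$ clauses of the new formula.
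\end{proposition}

We may assume that $1/\eta$ and $d_0$ are integers. Questions of size about $\sqrt m$ come from \cite{AIM14}, and their deterministic version comes from \cite{BPR16}. Forcing a player to choose the questions uniformly by a test against subsets is a device from the study of Nash equilibria \cite{BKW15,DFS16}. In our zero-sum setting, the hidden jump makes the payoff quadratic in the empirical distribution of player 1's actions. This lets him play the parts of both provers.

\begin{proof}[Proof of Theorem~\ref{lower}(1)]
\emph{Step 1: a quadratic form.} Take a formula produced by Proposition~\ref{pcp}, and put $b=\lceil\sqrt m\rceil$. Split its variables into at most $3b$ \emph{blocks} of size at most $b$. Say that two clauses conflict if they contain variables from a common block. A clause conflicts with at most $3d_0b$ others. So a greedy coloring splits the clauses into at most $3d_0b+1$ \emph{classes}, with no conflict inside a class. Each class has at most $3b$ clauses.

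Let $Q$ be the set of all blocks and classes. We call its elements \emph{questions}. We have $|Q|\le(3d_0+4)b$, and hence
\[
m/|Q|^2\ge c_0:=\frac1{4(3d_0+4)^2}.
\]
An \emph{answer} to a block is an assignment of its variables. An answer to a class is a choice of one literal in each of its clauses. Let $I$ be the set of pairs consisting of a question and an answer to it. Denote the question of $i\in I$ by $\chi(i)$.

Define a symmetric $I\times I$ matrix $W$ as follows. Put $W(i,i')=1$ if one of $i,i'$ answers a class, the other answers a block, and one of the chosen literals has its variable in this block and is made true. Otherwise, put $W(i,i')=0$.

Call $x\in\Delta(I)$ \emph{balanced} if its image under $\chi$ is uniform. Let $m^*$ be the largest number of clauses that one assignment satisfies. We claim that
\begin{equation}\label{quad}
\max_{x\text{ balanced}}\tfrac12\langle x,Wx\rangle=\rho:=m^*/|Q|^2 .
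\end{equation}
Suppose first that $x$ gives a single answer to each question. A class has at most one clause that meets a given block. So $\frac12|Q|^2\langle x,Wx\rangle$ is the number of clauses whose chosen literal is true, and the largest possible such number is $m^*$. For a general balanced $x$, draw one answer to each question independently from the conditional laws of $x$. This preserves the quadratic form in expectation, because $W(i,i')=0$ when $\chi(i)=\chi(i')$. This proves \eqref{quad}.

\emph{Step 2: the game.} Put $\kappa=\eta c_0$, and let $J$ be the set of all subsets of $Q$. Consider the motion game in $\R^I$ that starts at $0$, in which $u(i,S)$ is the $i$-th basis vector and
\[
F(i,S,z)=\kappa\,(Wz)_i-\ell_S(z),\qquad
\ell_S(z):=\sum_{i'\in I}z_{i'}\Big(\mathbf 1_{\chi(i')\in S}-\frac{|S|}{|Q|}\Big).
\]
Since $W$ is symmetric, the payoff \eqref{integral} equals
\begin{equation}\label{pay}
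\frac\kappa2\langle z(1),Wz(1)\rangle-\int_0^1\ell_{j(s)}(z(s))\,ds+O(h).
\end{equation}
We show that
\begin{equation}\label{sandwich}
\kappa\rho\le V(0)\le\kappa\rho+\kappa^2/2 .
\end{equation}

Let $x$ attain the maximum in \eqref{quad}. By Lemma~\ref{track}, player 1 can ensure that $z(s)=sx+O(h)$. Since $\ell_S(x)=0$ for every $S$, this gives the first inequality.

For the second one, put $D(z)=\max_S\ell_S(z)\ge0$. Let player 2 choose at each stage a set that attains $D(z_n)$. The integral in \eqref{pay} is then $\int_0^1D(z(s))\,ds+O(h)$. The number $\beta=D(z(1))\in[0,1]$ is the total variation distance between the image of $z(1)$ under $\chi$ and the uniform distribution. So $z(1)$ can be made balanced by moving mass $\beta$. The entries of $W$ lie in $[0,1]$, and therefore
\[
\tfrac12\langle z(1),Wz(1)\rangle\le\rho+\beta .
\]
The function $s\mapsto D(z(s))$ is nonnegative and $1$-Lipschitz, so its integral is at least $\beta^2/2$. Thus \eqref{pay} is at most $\kappa\rho+\kappa\beta-\beta^2/2+O(h)$. Since $\kappa\beta-\beta^2/2\le\kappa^2/2$, we obtain \eqref{sandwich}.

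\emph{Step 3: conclusion.} Apply Lemma~\ref{embed} with $Z^0=\{0\}$ and $B=2$. Put $\theta=\kappa m/(2|Q|^2)$ and $\eps_0=\kappa^2/4$. If the formula is satisfiable, then $v(p)\ge\theta$. Otherwise $\rho\le m/|Q|^2-\kappa$, and \eqref{sandwich} gives $v(p)\le\theta-\eps_0$.

The game has size $N=2^{O(\sqrt m)}$ and is built in time $2^{O(\sqrt m)}$. An algorithm with running time $N^{O((\log N)^{1-\alpha})}$ would therefore decide satisfiability in time $2^{O(m^{1-\alpha/2})}=2^{o(n)}$, contrary to ETH.
\end{proof}

\subsection{The proof of Theorem~\ref{lower}(2,3)}\label{pr23}

One construction proves both statements. It simulates $K$ rounds of a game with alternating moves. The size of the resulting game is polynomial in $\log K$, and the inverse of the gap is polynomial in $K$.

\subsubsection{Preliminaries: circuits and matrix games}

A \emph{circuit} is a directed acyclic graph of gates with one output gate. The input gates are rational affine functions of $z$, and have depth $0$. Every other gate has the form $f+f'$, $-f$ or $\max(f,f')$, where $f,f'$ are earlier gates. A minimum or an absolute value can be computed with a bounded number of gates.

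The next lemma rests on two known ideas. A circuit can be written as a difference of two convex functions \cite{ZNL18}, and each of them is the value of a small linear program \cite{HL24}. We need to keep track of the size of the payoffs.

\begin{lemma}\label{circuit}
Let $f$ be computed by a circuit with $s$ gates and depth $D$. Assume that the input gates are bounded in absolute value by an integer $\beta\ge1$ on a set $Z$. One can construct in polynomial time a matrix $F(z)$ with $O(s^2)$ rows and columns, whose entries are rational affine functions of $z$, with the following property. For every $z\in Z$, we have $\Val\,F(z)=f(z)$, and all entries of $F(z)$ are at most $28s\beta4^D$ in absolute value.
\end{lemma}

\begin{proof}
To each gate $f$ we attach two \emph{nodes} $f^+,f^-$ with $f=f^+-f^-$. For an input gate, put $f^+=f$ and $f^-=0$. For the other gates, put
\begin{gather*}
(f+f')^\pm=f^\pm+f'^\pm,\qquad(-f)^\pm=f^\mp,\\
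\max(f,f')^+=\max(f^++f'^-,\,f'^++f^-),\qquad\max(f,f')^-=f^-+f'^- .
\end{gather*}
Fix $z\in Z$, and let $y^*\in\R^{2s}$ be the vector of the values of the nodes. It satisfies
\[
y_k^*=\max_{\ell\in\mathcal L_k}\ell(y^*,z),
\]
where $\mathcal L_k$ consists of one or two affine functions. At depth $0$, such a function is an input function or $0$. At any other depth, it is a sum of at most two nodes of smaller depth. Hence $|y^*_k|\le\beta2^D$, and $y^*$ lies in the $\ell^1$ ball $Y$ of radius $r=2s\beta2^D$.

For $y\in Y$, define the violation
\[
e(y,z)=\max\Big\{0,\ \max_k\max_{\ell\in\mathcal L_k}\big(\ell(y,z)-y_k\big)\Big\}.
\]
By induction on the depth, a node $k$ of depth $D'$ satisfies $y_k\ge y_k^*-(2^{D'+1}-1)\,e(y,z)$. Also $e(y^*,z)=0$. So for every node $o$,
\[
y_o^*=\min_{y\in Y}\big[y_o+2^{D+1}e(y,z)\big].
\]
The bracket is the maximum of at most $4s+1$ affine functions of $(y,z)$. Form the matrix whose rows are these functions and whose columns are the $4s$ vertices of $Y$. A mixed action of the column player amounts to a point of $Y$, so the value of this matrix is $y^*_o$. Its entries are bounded by $r+2^{D+1}\cdot3r\le14s\beta4^D$.

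Let $F^+$ and $F^-$ be these matrices for the two nodes of the output gate. In $F$, player 1 chooses a row of $F^+$ and a column of $F^-$, while player 2 chooses a column of $F^+$ and a row of $F^-$. The payoff is the selected entry of $F^+$ minus the selected entry of $F^-$. Then $\Val\,F=f^+-f^-=f$.
\end{proof}

\subsubsection{Preliminaries: survival games}

A \emph{survival game} is given by a power of two $K$, a string $c_0\in\{-1,1\}^d$, and two Boolean formulas $R_1(c,c')$ and $R_{-1}(c,c')$ in $2d$ variables. We read $1$ as true. The formulas use negation and binary conjunction and disjunction. In round $k=1,\dots,K$, player 2 announces $b_k\in\{-1,1\}$, and then player 1 announces $c_k\in\{-1,1\}^d$. Player 1 wins if $R_{b_k}(c_{k-1},c_k)$ holds for every $k$. One of the players has a winning strategy.

By \cite{CKS81}, PSPACE is alternating polynomial time and EXPTIME is alternating polynomial space. So every language in PSPACE (respectively EXPTIME) is accepted by a one-tape alternating machine with binary branching and polynomial space, which on inputs of length $n$ halts on every branch in fewer than $K=\poly(n)$ (respectively $K=2^{\poly(n)}$) steps.

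Encode the configurations cell by cell as strings of $d=\poly(n)$ signs, and let $c_0$ be the initial configuration. Let $R_b(c,c')$ express that one of the following holds:
\begin{itemize}
\item $c$ is accepting and $c'=c$;
\item $c$ is existential and $c'$ is one of its two successors;
\item $c$ is universal and $c'$ is its successor with index $b$.
\end{itemize}
Each cell of a successor depends on three cells of $c$. So these formulas can be written with size $\poly(n)$ and depth $O(\log n)$. Player 1 has a winning strategy if and only if the machine accepts.

Given a formula $R$, let $\widehat R$ be the circuit obtained by replacing conjunction, disjunction and negation with minimum, maximum and change of sign. The following fact is immediate by induction.
\begin{itemize}
\item[$(*)$] If all arguments exceed $\beta>0$ in absolute value, then so does $\widehat R$, and its sign is the truth value of $R$ at the signs of the arguments.
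\end{itemize}
We denote by $R_=$ a formula of depth $O(\log(2d))$ that expresses $c=c'$.

\subsubsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{lower}(2,3)]
Membership follows from Theorem~\ref{upper}, applied with accuracy $\eps/3$. For hardness, take the survival game constructed above.

\emph{Step 1: the game.} Put $\gamma=1/(16K)$ and $\delta=\gamma/(4d)$. The position is
\[
z=(t,y,X,X')\in\R\times\R\times\R^d\times\R^d,\qquad z^0=(0,0,\delta c_0,\delta c_0).
\]
The coordinate $t$ has velocity $1$. Player 2 chooses the velocity of $y$ in $\{-1,0,1\}$. Player 1 either keeps $(X,X')$ fixed, or moves one of its $2d$ coordinates with velocity $\pm1$. Every path is $1$-Lipschitz for $\|\cdot\|_\infty$. All paths and all points $z^0+u(a)$ lie in $Z=[0,1]\times[-2,2]^{2d+1}$.

We call $(k-1)/K+r\gamma$, for $r\in[0,16]$, \emph{moment $r$ of round $k$}. The intended course of round $k$ is as follows. Player 2 first moves $y$ to $4\gamma b_k$. Player 1 writes $\delta c_k$ into $X'$ between moments $10$ and $11$, and this move is checked around moment $12$. He copies $X'$ into $X$ between moments $13$ and $14$, and the copy is checked around moment $15$.

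For $r\in[0,16]$, let $\Lambda_r(t)$ be the distance from $t$ to $r\gamma+K^{-1}\Z$. On $[0,1]$, this function is computed by a circuit with $O(\log(2K))$ gates. Indeed, start from $|t-r\gamma|\in[0,1]$, and apply the maps $x\mapsto\min(x,l-x)$ for $l=1,\frac12,\dots,\frac1K$. Each of them takes $[0,l]$ to $[0,l/2]$ and preserves the distance to $K^{-1}\Z$.

Let the penalty $\Pi(z)$ be the maximum of $0$ and of the following numbers:
\begin{align}
&\min\{\delta-|X'_l|,\ \Lambda_{10.5}(t)-\gamma/2\},&&l=1,\dots,d;\label{pa}\\
&\min\{\delta-|X_l|,\ \Lambda_{13.5}(t)-\gamma/2\},&&l=1,\dots,d;\label{pb}\\
&\min\{\gamma-\Lambda_{12}(t),\ by-3\gamma,\ -\widehat R_b(X,X')\},&&b=\pm1;\label{pc}\\
&\min\{\gamma-\Lambda_{15}(t),\ -\widehat R_=(X,X')\}.\label{pd}
\end{align}
The function $\Pi$ is $1$-Lipschitz for $\|\cdot\|_\infty$. It is computed on $Z$ by a circuit of size $\poly(n,\log K)$ and depth $O(\log(nK))$, whose input gates are bounded by $3$.

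By Lemma~\ref{circuit}, there is a matrix $F(z)$ with $\Val\,F(z)=-\Pi(z)$ on $Z$, whose entries are bounded on $Z$ by some $B=\poly(n,K)$. In our motion game, player 1 chooses a velocity and a row of $F$, while player 2 chooses a velocity and a column of $F$. The stage payoff is the selected entry of $F(z_n)$.

Rows and columns do not affect the motion. In the strategies below, the player draws the row or column from an optimal mixed action in $F(z_n)$, and thus guarantees the expected stage payoff $-\Pi(z_n)$. So we only describe the velocities. To \emph{move a coordinate to a target} means to move it toward the target until it is within $h$ of it, and then to leave it fixed. A move planned for a given moment begins with the first stage that starts at or after this moment. We assume that $h$ is small enough.

\emph{Step 2: if player 1 wins the survival game, then $V(z^0)\ge0$.} At the first stage that starts at or after moment $10$ of round $k$, player 1 lets $b_k$ be the sign of $y$, with either sign if $y=0$. He takes $c_k$ from his winning strategy, and moves the coordinates of $X'$ one by one to $\delta c_k$. This is finished before moment $11$, because $h+d(2\delta+h)<\gamma$. In the same way, he moves $X$ to $\delta c_k$ between moments $13$ and $14$.

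Each term \eqref{pa} or \eqref{pb} is nonpositive during the corresponding writing interval, and is at most $h$ outside it. The term \eqref{pc} can be positive only between moments $11$ and $13$. There the signs of $X$ and $X'$ are $c_{k-1}$ and $c_k$, so this term is nonpositive for $b=b_k$. For $b=-b_k$, we had $by\le0$ when $b_k$ was read, and so $by\le3\gamma$ until moment $13$. The term \eqref{pd} can be positive only between moments $14$ and $16$, and there $X$ and $X'$ have the same signs. Hence $\Pi\le h$ along the whole path, and $V_h(z^0)\ge-h$.

\emph{Step 3: if player 2 wins the survival game, then $V(z^0)\le-\delta^2/8$.} For $k=0,\dots,K$, let $c_k$ be the vector of signs of $X$ at time $k/K$, where zero counts as positive. At the start of round $k$, player 2 takes $b_k$ from her winning strategy applied to $c_0,\dots,c_{k-1}$, and moves $y$ to $4\gamma b_k$. This takes time at most $8\gamma+2h$. So at moment $12$ we have $b_ky-3\gamma\ge\gamma-h\ge\delta/2$.

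Suppose that $\Pi(z(s))<\delta/2$ for all $s\in[0,1]$, and consider round $k$.
\begin{itemize}
\item By \eqref{pb}, all coordinates of $X$ exceed $\delta/2$ in absolute value at the moments in $[0,12]\cup[15,16]$. By continuity, the signs of $X$ are $c_{k-1}$ at moment $12$ and $c_k$ at moment $15$.
\item By \eqref{pa}, all coordinates of $X'$ exceed $\delta/2$ in absolute value at the moments in $[12,15]$. So their signs are constant there.
\item By \eqref{pd} at moment $15$ and by $(*)$, these constant signs are $c_k$.
\item By \eqref{pc} at moment $12$ and by $(*)$, the formula $R_{b_k}(c_{k-1},c_k)$ is true.
\end{itemize}
This holds for every $k$, which is impossible against a winning strategy of player 2. Hence $\Pi(z(s))\ge\delta/2$ for some $s$. The function $\Pi(z(\cdot))$ is nonnegative and $1$-Lipschitz, so its integral is at least $\delta^2/8$ on every play. Thus $V_h(z^0)\le-\delta^2/8+h$.

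\emph{Step 4: conclusion.} Apply Lemma~\ref{embed} with $Z^0=\{z^0\}$. Put $\theta=0$ and $1/\eps=\lceil8B/\delta^2\rceil=\poly(n,K)$. The machine accepts if $v(p)\ge\theta$, it rejects if $v(p)\le\theta-\eps$, and one of these cases holds. The game is built in time $\poly(n,\log K)$. For a language in PSPACE, $1/\eps$ can be written in unary in polynomial time. For a language in EXPTIME, it can be written in binary in polynomial time.
\end{proof}

\subsection{The proof of Theorem~\ref{lower}(4)}\label{pr24}

We combine the encoding of Turing machines by piecewise affine maps \cite{Moo90} with the idea of running each step twice as fast as the previous one, see \cite{AM98}.

Fix a universal Turing machine with tape symbols $0,\dots,b-1$, where $0$ is the blank. Encode a half-tape $\sigma_1\sigma_2\dots$, read away from the head, by the number $\sum_l2\sigma_l(2b)^{-l}$. The right half-tape includes the scanned cell. Encode the control states by distinct rational numbers in $[0,1]$. A configuration with finitely many non-blank symbols then becomes a rational point of $[0,1]^3$.

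A half-tape that begins with $\sigma$ has its code in $[\frac{2\sigma}{2b},\frac{2\sigma+1}{2b}]$, and these intervals are disjoint. Once the control state and the two first symbols are fixed, one step of the machine is an affine map. So we obtain pairwise disjoint closed rational boxes $D_1,\dots,D_m\subset[0,1]^3$ and rational affine maps $\Phi_1,\dots,\Phi_m$ with the following property. For a configuration $x_0$, define its \emph{orbit} by $x_{n+1}=\Phi_k(x_n)$ if $x_n\in D_k$, and stop if $x_n$ lies in no box. The orbit is infinite if and only if the machine does not halt. This is an undecidable property of $x_0$.

\begin{proof}[Proof of Theorem~\ref{lower}(4)]
\emph{Step 1: the game.} Put
\[
C_k=\{\mu(1,x):\mu\ge0,\ x\in D_k\}\subset\R^4 .
\]
These are closed rational polyhedral cones, and any two of them meet only at $0$. We call the first coordinate of a vector in $\R^4$ its \emph{mass}. Let $\widetilde\Phi_k$ be the linear map with $\widetilde\Phi_k(1,x)=(1,\Phi_k(x))$ for all $x$.

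The position is $z=(X^0,X^1,X^2)\in(\R^4)^3$, where the upper indices are taken modulo $3$. The starting point is $z^0=(\frac12(1,x_0),0,0)$. An action of player 1 is a triple $i=(r,k,c)$, where $r\in\{0,1,2\}$ and $c$ is a vertex of $D_k$. Its velocity is
\[
\dot X^r=-(1,c),\qquad\dot X^{r+1}=\tfrac12\widetilde\Phi_k(1,c),\qquad\dot X^{r-1}=0 .
\]
Call this action \emph{allowed} at $z$ if $X^{r-1}=0$ and $X^r\in C_k$. Write this condition as $\ell(z)\le0$ for all $\ell\in\mathcal L_i$, where $\mathcal L_i$ is a finite set of rational linear forms that contains $0$. Put $\pi_i(z)=\max_{\ell\in\mathcal L_i}\ell(z)$. This number is nonnegative, and it vanishes exactly when $i$ is allowed at $z$.

An action of player 2 is a family $j=(\ell_i)_{i\in I}\in\prod_i\mathcal L_i$, and the payoff is $F(i,j,z)=-\ell_i(z)$. Player 2 does not affect the motion, and she has an action that attains $\pi_i(z)$ for all $i$ at once. So
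\[
V_h(z^0)=-\inf_{(i_n)}\sum_nw_n\,\pi_{i_n}(z_n).
\]

A \emph{relaxed control} is a measurable map $\alpha:[0,1]\to\Delta(I)$. Its path is given by $\dot z=\sum_i\alpha_iu(i)$, and its cost is $\int_0^1\sum_i\alpha_i(s)\pi_i(z(s))\,ds$. The set of relaxed controls is weak-$*$ compact and metrizable. Weak-$*$ convergence implies uniform convergence of the paths, so the cost is continuous. By Lemma~\ref{track}, every relaxed control is a weak-$*$ limit, as $h\to0$, of pure controls that are constant on the stages. Together with \eqref{integral}, this shows that $-V(z^0)$ is the minimal cost of a relaxed control.

Consequently, $V(z^0)\ge0$ if and only if there is a relaxed control that, at almost every time, uses only allowed actions. Call such a control \emph{legal}. We prove that a legal control exists if and only if the orbit of $x_0$ is infinite.

Put $t_n=1-2^{-n}$, and consider the following statement:
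\[
(H_n)\qquad x_n\text{ is defined},\quad X^n(t_n)=2^{-n-1}(1,x_n),\quad X^{n-1}(t_n)=X^{n+1}(t_n)=0 .
\]
The statement $(H_0)$ holds by the choice of $z^0$.

\emph{Step 2: an infinite orbit gives a legal control.} Suppose that $(H_n)$ holds and $x_n\in D_k$. On $[t_n,t_{n+1})$, use a constant mixture of the actions $(n\bmod3,k,c)$ for which the barycenter of the vertices $c$ is $x_n$. These actions are allowed on the whole interval. Its length is $2^{-n-1}$, so $(H_{n+1})$ holds at its end.

\emph{Step 3: a legal control gives an infinite orbit.} Fix a legal control, and suppose that $(H_n)$ holds. By cyclic symmetry, we may assume that $n$ is divisible by $3$. Let $[t_n,t')$ be the largest interval of this form in $[t_n,1)$ on which $X^0$ has positive mass.

The actions with $r=1$ are not allowed on this interval. So the mass $\mu$ of $X^2$ decreases at a rate equal to the total weight of the actions with $r=2$. In particular, $\mu\le0$. These actions are not allowed when $\mu<0$, and hence $\mu\dot\mu=0$ almost everywhere. It follows that $\mu$ remains $0$. Thus only actions with $r=0$ are used at almost every time of $[t_n,t')$. Therefore $X^2$ remains $0$, the mass of $X^0$ decreases at unit speed, and $t'=t_{n+1}$.

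By legality, $X^0$ lies in $\bigcup_kC_k$ at almost every time of the interval. By continuity, it does so at every time of the interval. It does not vanish there, so by connectedness it stays in a single cone $C_k$. In particular, $x_n\in D_k$, and $x_{n+1}$ is defined.

Only the actions $(0,k,c)$ are used, so $X^1+\frac12\widetilde\Phi_kX^0$ is constant. At time $t_{n+1}$, the vector $X^0$ belongs to $C_k$ and has mass $0$, and hence $X^0=0$. Thus $X^1(t_{n+1})=2^{-n-2}(1,x_{n+1})$, which gives $(H_{n+1})$. By induction, the orbit is infinite.

\emph{Step 4: conclusion.} Apply Lemma~\ref{embed} to the set $Z^0$ of the eight points $(\frac12(1,c),0,0)$ with $c\in\{0,1\}^3$. The resulting one-jump game does not depend on $x_0$. From $x_0$ we can compute a rational $p\in\Delta(Z^0)$ with barycenter $z^0$. Then $v(p)\ge0$ if and only if the machine does not halt from $x_0$.
\end{proof}

\section{Final comments}\label{final}

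\begin{remark}[The logarithm in Proposition~\ref{est} is necessary]
This can be seen without ETH. Take the motion game of \S\ref{pr21} with an arbitrary finite set $Q$, with $I=Q$, and with $W=0$. Then $V(0)=0$. However, at most $n-1$ questions are used before stage $n$, so $D(z_n)\ge s_n-(n-1)/|Q|$. Since $\sum_nw_ns_n\ge(1-h)/2$ and $|Q|=\log_2|J|$, we obtain
\[
V_h(0)\le-\frac{1-h}2+\frac1{\lambda h\log_2|J|}.
\]
Hence the corresponding one-jump game has $\|v_h-v\|_\infty\ge1/8$ whenever $8/(\lambda\log_2|J|)\le h\le1/4$.
\end{remark}

\begin{remark}[The case of one player]
The second player is essential in Theorem~\ref{lower}(1). Suppose that $|J|=1$, so that it is enough to consider deterministic sequences of actions. A sequence in $\Gamma_h$ can be imitated in $\Gamma_{h/m}$ by repeating each action $m$ times. A sequence in $\Gamma_{h/m}$ can be imitated in $\Gamma_h$ by independent draws from the empirical distributions $\mu_n$. In both cases, the expected belief in $\Gamma_h$ obeys \eqref{block} without the term $r_n$. This gives $\|v_h-v\|_\infty\le4h+4h/\lambda$. The first algorithm of \S\ref{alg}, with $h$ of order $\eps$, then runs in time $N^{O(\eps^{-1}\log(1/\eps))}$. This is polynomial for each fixed $\eps$.
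\end{remark}

\begin{remark}[What is left open]
We have not determined the complexity of the one-player problem at higher accuracy. We also do not claim that the dependence on $\eps$ and $\lambda$ in Theorem~\ref{upper}(1) is optimal.
\end{remark}

\end{document}
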